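\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{dsfont}
\usepackage{bm}
\usepackage[a4paper,text={160mm,230mm}]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{conS}{Condition (S)}
\newtheorem*{conAC}{Condition (AC)}
\newtheorem*{conDM}{Condition (DM)}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathds{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Characterization of the limit processes of exceedance times and sites of stationary time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all weak limits, along the full sequence of sample sizes, of the point process of rescaled times and sites at which a stationary time series on finitely many sites exceeds a high threshold. No mixing, anti-clustering or tail condition is imposed. A point process is such a limit if and only if it is stationary and stochastically dominates each of its dilations in time. If the risk functionals defining the exceedances separate the sites, every limit is attained on every aperiodic dynamical system. We apply the criterion to common models for the occurrence of extremes. A stationary log-Gaussian Cox process is a limit only if its Gaussian field is constant in time, and a Neyman--Scott process with Poisson cluster sizes only if its displacement law is self-decomposable. In contrast, the sine process is a limit, and so are Weibull and gamma renewal processes with shape parameter at most one. For limits of positive finite intensity, the Ces\`aro mean of the number variance grows at least logarithmically, and this order is attained.
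\end{abstract}

\section{Introduction}

Many kinds of point processes are used to describe when and where extreme events occur. Examples are log-Gaussian Cox processes for wildfires \citep{koh2023}, Neyman--Scott processes for rain storms \citep{rodriguez1987}, Hawkes processes for financial losses \citep{chavez2005}, and gamma or stretched exponential waiting times for earthquakes and climate records \citep{corral2004,bunde2005}. In extreme value theory, a model is trusted for extrapolation if it arises as a limit for increasing thresholds. It is therefore natural to ask which point processes arise in this way.

We study this question in the spatio-temporal framework of \citet{forster2026}. Let $\{\bm X_j,\, j\in\ZZ\}$ be a stationary time series indexed by a finite set $\cS$ of sites, let $r^{(s)}$, $s\in\cS$, be site-dependent risk functionals and let $u_n$ be thresholds. The times and sites of exceedances form the point processes
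\begin{equation}\label{xi_n}
\xi_n=\sum_{s\in\cS}\sum_{j\in\ZZ}\delta_{(j/n,s)}\one\{r^{(s)}(\bm X_j)>u_n\},\quad n\geq1 .
\end{equation}

Under mixing conditions, their limits are well understood. For a single site, \citet{hsing1988} show that every limit is a compound Poisson process, and \citet{borovkov2010} show that every compounding law occurs. For regularly varying time series, the clusters are described by \citet{davis1995} and \citet{basrak2009}. \citet{forster2026} include the sites and obtain Poisson cluster limits under a mixing and an anti-clustering condition. In all these results, the limit has independent increments in time. They therefore neither support nor exclude the models above, whose purpose is to describe dependence between events at different times.

Less is known without mixing. Strongly dependent Gaussian sequences can have mixed Poisson limits \citep[Chapter~6]{leadbetter1983}. \citet{obrien1990} identify the limits of affinely normalized maxima as the stationary self-similar random sup measures; point processes with the same invariance appear in \citet{obrien1985}. These objects describe all levels jointly, and their invariance does not say whether a given model for the occurrences at one level is admissible. In ergodic theory, \citet{kupsa2005} and \citet{zweimueller2016} determine the limits of hitting and return times for arbitrary sequences of rare events. There, successive events may be unrelated and may live on widely separated time scales, and essentially only stationarity restricts the limit. The exceedances of one time series are nested, and every time scale is present in \eqref{xi_n}.

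We show that this leads to exactly one further restriction: a limit must stochastically dominate each copy of itself that is stretched in time. Every stationary point process with this property is a limit, even for a time series that is a function of an i.i.d.\ sequence. The criterion can be checked in concrete cases. It excludes all stationary log-Gaussian Cox processes whose Gaussian field varies in time, and it links Neyman--Scott processes to self-decomposable laws. It also admits processes that are far from compound Poisson, such as the sine process of random matrix theory. Thus, extremes of a stationary time series can repel each other. By means of Roth's method from discrepancy theory, we show that no non-zero limit has an averaged number variance of smaller order than the sine process.

Section~\ref{sec:prelim} fixes the setting. The characterization and its consequences are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}.

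\section{Preliminaries}\label{sec:prelim}

Throughout, $\cS$ is a finite set and $E=[0,\infty)^{\cS}$ carries the maximum norm. All time series are $E$-valued and strictly stationary. A risk functional is a measurable, positively homogeneous map $r^{(s)}:E\to[0,\infty)$. To construct time series with a prescribed limit, we need that each site can be extreme on its own.

\begin{conS}
The risk functionals separate the sites, i.e., for each $s\in\cS$ there is $\bm e_s\in E$ with $r^{(s')}(\bm e_s)=\one\{s'=s\}$ for all $s'\in\cS$.
\end{conS}

This holds for both site-dependent examples of \citet{forster2026}, namely $r^{(s)}(\bm x)=x(s)$ and $r^{(s)}(\bm x)=x(s)\one\{x(s)=\|\bm x\|\}$.

Point processes are random locally finite counting measures; multiple points are allowed. We write $\Rightarrow$ for weak convergence with respect to the vague topology. The shift $\vartheta_v$, $v\in\RR$, and the dilation $D_c$, $c>0$, act on point processes on $\RR\times\cS$ by moving each point $(t,s)$ to $(t+v,s)$ and to $(ct,s)$, respectively. Both actions are jointly continuous. A process $\xi$ is stationary if $\vartheta_v\xi=_d\xi$ for all $v$. In this case, it has no fixed atoms, so that
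\begin{equation}\label{q}
q(\delta):=\PP\big(\xi([0,\delta]\times\cS)>0\big)\to0,\quad \delta\downarrow0,
\end{equation}
and $D_c\xi\Rightarrow0$ as $c\to\infty$. Its intensities are $\rho_s=\EE\,\xi((0,1]\times\{s\})$ and $\rho=\sum_s\rho_s\in[0,\infty]$.

We write $\xi\preceq\xi'$ if the two processes can be coupled such that $\xi\leq\xi'$ almost surely. In other words, $\xi$ is a thinning of $\xi'$ in which the deletions may depend on the whole configuration. We use the following standard facts, see \citet{kamae1977}. Couplings can be glued together, so $\preceq$ is transitive and every finite chain can be realized monotonically on one probability space. As the order $\leq$ is vaguely closed, $\preceq$ is preserved under weak limits.

An \emph{aperiodic system} $(\Omega,\mathcal F,\PP,T)$ is an invertible measure-preserving map $T$ of a standard probability space whose periodic points form a null set. Examples are irrational rotations and the shift of a non-degenerate two-sided i.i.d.\ sequence. By Rokhlin's lemma, for all $h\in\NN$ and $\varepsilon>0$ there is a set $F$ such that $F,TF,\ldots,T^{h-1}F$ are disjoint and their union has probability at least $1-\varepsilon$.

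Finally, by \citet{basrak2009}, a time series is jointly regularly varying with index $\alpha>0$ if and only if the finite-dimensional distributions of $\{\bm X_j/x,\,j\in\ZZ\}$ given $\|\bm X_0\|>x$ converge, as $x\to\infty$, to those of a tail process $\{\bm Y_j,\,j\in\ZZ\}$ with $\alpha$-Pareto distributed $\|\bm Y_0\|$. Let $a_n$ satisfy $n\PP(\|\bm X_0\|>a_n)\to1$, and call a sequence of integers $r_n$ intermediate if $r_n\to\infty$ and $r_n/n\to0$. The anti-clustering condition of \citet{basrak2009} and \citet{forster2026} reads as follows.

\begin{conAC}
For all $u>0$,
$$\lim_{m\to\infty}\limsup_{n\to\infty}\PP\Big(\max_{m\leq|j|\leq r_n}\|\bm X_j\|>a_nu\ \Big|\ \|\bm X_0\|>a_nu\Big)=0.$$
\end{conAC}

\section{Point process limits}\label{sec:results}

We call a point process $\xi$ on $\RR\times\cS$ an \emph{exceedance limit} if there are a stationary time series, risk functionals and thresholds $u_n>0$ such that the processes \eqref{xi_n} satisfy $\xi_n\Rightarrow\xi$ as $n\to\infty$ through all integers. The following dilation monotonicity is the key property.

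\begin{conDM}
$D_c\xi\preceq\xi$ for every $c>1$.
\end{conDM}

If $\xi$ describes the exceedances over one threshold, then $D_c\xi$ is the extrapolated pattern for a threshold that is exceeded $c$ times less often. Condition (DM) says that this pattern fits into the original one. It is easily seen to be necessary. Our main result states that it is also sufficient.

\begin{thm}\label{thm:main}
For a point process $\xi$ on $\RR\times\cS$, the following statements are equivalent.
\begin{itemize}
\item[(i)] $\xi$ is an exceedance limit.
\item[(ii)] $\xi$ is stationary and satisfies Condition (DM).
\item[(iii)] For all risk functionals satisfying Condition (S), every $\alpha>0$ and every aperiodic system $(\Omega,\mathcal F,\PP,T)$, there is a measurable map $\bm X_0:\Omega\to E$ such that $\xi_n\Rightarrow\xi$ for the time series $\bm X_j=\bm X_0\circ T^j$ and the thresholds $u_n=n^{1/\alpha}$.
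\end{itemize}
\end{thm}

The process $\xi$ need not be ergodic or have finite intensity. If its intensity is positive and finite, regular variation and anti-clustering of the time series do not restrict it any further.

\begin{thm}\label{thm:rv}
Let $\xi$ be an exceedance limit with $0<\rho<\infty$. Then the time series in Theorem~\ref{thm:main}(iii) can be chosen with the following properties. It is jointly regularly varying with index $\alpha$, its tail process satisfies $\bm Y_j=\bm 0$ for $j\neq0$, and $u_n=a_nu$ for a constant $u$ and an admissible choice of $a_n$. Condition (AC) holds for some intermediate sequence. If almost surely no two points of $\xi$ have the same time, it holds for every intermediate sequence.
\end{thm}

Together with the examples below, this shows that the mixing condition of \citet{forster2026} cannot be replaced by the assumption that the time series is a function of an i.i.d.\ sequence.

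\begin{rem}
For non-decreasing thresholds, the usual window $[0,1]$ gives no additional limits. Indeed, suppose that the restrictions of $\xi_n$ to $[0,1]\times\cS$ converge weakly to $\zeta$. By stationarity, $(\xi_n)$ is tight. Let $V$ be uniform on $[L,2L]$ and independent of the time series, and put $n=\lfloor e^V\rfloor$ and $m=\lfloor ce^V\rfloor$ for $c>1$. Then $D_{m/n}\xi_m\leq\xi_n$, and the laws of $m$ and $n$ differ by at most $L^{-1}\log c$ in total variation. Hence, every weak limit point of the mixtures $\xi_n$ as $L\to\infty$ is stationary, satisfies Condition (DM) and has restriction $\zeta$.
\end{rem}

Condition (DM) has consequences that are not apparent from its formulation. It excludes periodic components, and it bounds how evenly extremes can be spaced. Recall that the sine process is the determinantal process on $\RR$ with kernel $\sin(\pi(t-t'))/(\pi(t-t'))$.

\begin{thm}\label{thm:structure}
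Let $\xi$ be an exceedance limit.
\begin{itemize}
\item[(a)] For every square-integrable functional $F(\xi)$, the spectral measure of the process $\{F(\vartheta_v\xi),\,v\in\RR\}$ is absolutely continuous on $\RR\setminus\{0\}$. In particular, if $\xi$ is ergodic, then it is mixing in the sense of ergodic theory.
\item[(b)] If $0<\rho<\infty$ and $V(t)=\operatorname{Var}\xi((0,t]\times\cS)$, then
$$\frac1L\int_0^LV(t)\dd t\ \geq\ 2^{-13}\log(\rho L)\qquad\text{for all }L\geq1/\rho .$$
The order is optimal, as the sine process is an exceedance limit with $V(t)\sim\pi^{-2}\log t$.
\end{itemize}
\end{thm}

We now turn to specific models. Condition (DM) passes from $\xi$ to the process at each site, so the negative results that we state for one site apply to every spatio-temporal model with such a margin.

In a Neyman--Scott process on $\RR$, each point of a Poisson process of rate $\nu>0$ is independently replaced by a random number $M$ of points, which are displaced from it by i.i.d.\ amounts with law $\mu$. The law of a random variable $Z$ is self-decomposable if, for each $c>1$, the variable $cZ$ is distributed as the sum of $Z$ and an independent variable.

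\begin{thm}\label{thm:cox}
\begin{itemize}
\item[(a)] Let $G$ be a measurable, mean-square continuous Gaussian field on $\RR\times\cS$ that is stationary in time. The Cox process with intensity $e^G$ is an exceedance limit if and only if $G(t,s)=G(0,s)$ almost surely for all $t$ and $s$. This condition remains necessary for every stationary Cox process whose intensity $\Lambda$ satisfies $|\log\Lambda-G|\leq K$ for a constant $K$.
\item[(b)] Let $M$ be unbounded with $\EE z^M<\infty$ for some $z>1$. If the Neyman--Scott process is an exceedance limit, then $\mu$ is self-decomposable. In particular, $\mu$ is degenerate or has unbounded support.
\item[(c)] If $M$ is geometric on $\{0,1,\ldots\}$ and $\mu$ is exponential with rate $\beta\leq\nu$, then the Neyman--Scott process is an exceedance limit.
\end{itemize}
\end{thm}

\begin{rem}
Part (a) concerns extrapolation and says nothing about the fit of a model at one fixed threshold. Gaussian random effects become admissible if their time scale grows with the level. Let $W$ be Gaussian white noise on $\RR\times(0,\infty)$, let $\psi_s$ be square-integrable, and put
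$$G(t,s,y)=\int\psi_s\big((t-t')y,\,y'/y\big)\,W(\mathrm dt',\mathrm dy'),\qquad \Lambda(t,s)=\int_0^1e^{G(t,s,y)}\dd y .$$
The law of $G$ is invariant under time shifts and under $(t,y)\mapsto(ct,y/c)$. Thus, the field $c^{-1}\Lambda(t/c,s)$ is distributed as $\int_0^{1/c}e^{G(t,s,y)}\dd y\leq\Lambda(t,s)$, and the Cox process with intensity $\Lambda$ is an exceedance limit.
\end{rem}

The last theorem treats determinantal and renewal processes. For a waiting time density $f$ on $(0,\infty)$ with convolution powers $f^{*i}$, we write
$$g(t)=\sum_{i\geq1}f^{*i}(t)\qquad\text{and}\qquad\kappa(t)=t\sum_{i\geq1}\frac{f^{*i}(t)}{i}.$$

\begin{thm}\label{thm:repulsive}
\begin{itemize}
\item[(a)] Let $\varphi$ be an integrable function on $\RR$ whose values are Hermitian $\cS\times\cS$ matrices with $0\leq\varphi(c\omega)\leq\varphi(\omega)\leq I$ in the positive semi-definite order for all $\omega\in\RR$ and $c>1$. Then the determinantal process on $\RR\times\cS$ with kernel $\int e^{2\pi\mathrm i\omega(t-t')}\varphi_{ss'}(\omega)\dd\omega$ is an exceedance limit.
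\item[(b)] Let $\xi$ be the stationary renewal process whose waiting times have density $f$ and finite mean. If $\xi$ is an exceedance limit, then $tg(t)$ has a non-decreasing version. If $\kappa$ has a non-decreasing version, then $\xi$ is an exceedance limit. The latter holds if the hazard rate $h$ of $f$ is non-increasing and $th(t)$ is non-decreasing, in particular for Weibull and gamma laws with shape parameter at most one.
\item[(c)] The stationary renewal process whose waiting time is a dead time $a>0$ plus an exponential variable with rate $\lambda$ is an exceedance limit if and only if $\lambda a\leq1/2$.
\end{itemize}
\end{thm}

If magnitudes are independent of each other and of the occurrence times, the exponential law is the only waiting time law with finite mean whose shape is unaffected by raising the threshold, see \citet{corral2009}. Part (b) shows that, for suitably dependent magnitudes, gamma and Weibull laws are threshold-stable as well.

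\begin{rem}
We do not obtain a full answer for Hawkes processes. With baseline $\nu$ and kernel $ae^{-bt}$, $0<a<b$, the intensity is $\rho=\nu b/(b-a)$, and the second product density at lag $t>0$ is $\rho^2+\rho\frac{a(2b-a)}{2(b-a)}e^{-(b-a)t}$ \citep{hawkes1971}. By \eqref{product} below, its product with $t^2$ has to be non-decreasing. This excludes the case $4e^3\nu b<a(2b-a)$. The other parameter values remain open.
\end{rem}

\section{Proofs of the main results}\label{sec:proofs}

The sufficiency of Condition (DM) rests on three lemmas. The first one attaches levels $y$ to the points of $\xi$ in a scale-invariant way; small levels correspond to large events. For a point process $\Pi$ on $\RR\times\cS\times[0,\infty)$, put $\Pi_{\leq y}=\Pi(\,\cdot\times[0,y])$, and let $H_c$ move each point $(t,s,y)$ to $(ct,s,y/c)$.

\begin{lem}\label{lem:lift}
Let $\xi$ be stationary and satisfy Condition (DM). Then there is a point process $\Pi$ on $\RR\times\cS\times[0,\infty)$ whose law is invariant under all $\vartheta_v$ and all $H_c$ and which satisfies
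\begin{equation}\label{marginals}
\Pi_{\leq y}=_dD_{1/y}\xi\quad\text{for all }y>0 .
\end{equation}
For each fixed $y\geq0$, almost surely no point of $\Pi$ has level $y$.
\end{lem}

\begin{proof}
Let $\mathcal K$ be the convex set of all laws satisfying \eqref{marginals}. We first claim that, if $\Pi^m_{\leq y}\Rightarrow D_{1/y}\xi$ for every $y>0$, then $(\Pi^m)$ is tight and all its limit laws belong to $\mathcal K$. Tightness holds because the number of points in each compact set is tight. Let $\Pi$ be a limit point. For all but countably many $y$, it has almost surely no point at level $y$, and for these $y$ the continuous mapping theorem gives \eqref{marginals}. Both sides of \eqref{marginals} are right-continuous in $y$, which proves the claim. In particular, $\mathcal K$ is weakly compact.

By Condition (DM), the processes $D_{\exp(-i/m)}\xi$, $|i|\leq m^2$, are stochastically increasing in $i$. Realize them as an increasing sequence $\eta_i$, put $\eta_{-m^2-1}=0$ and let
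$$\Pi^m=\sum_{|i|\leq m^2}(\eta_i-\eta_{i-1})\otimes\delta_{\exp(i/m)} .$$
For fixed $y$ and large $m$, we have $\Pi^m_{\leq y}=\eta_{\lfloor m\log y\rfloor}\Rightarrow D_{1/y}\xi$. Hence, $\mathcal K$ is not empty.

The shifts map $\mathcal K$ into itself because $\xi$ is stationary. So do the maps $H_c$, because $(H_c\Pi)_{\leq y}=D_c\Pi_{\leq cy}$. By the Markov--Kakutani theorem, commuting continuous affine maps of a non-empty compact convex set have a common fixed point. Thus, the compact convex set $\mathcal K_0$ of shift-invariant laws in $\mathcal K$ is not empty. As $H_c\vartheta_v=\vartheta_{cv}H_c$, each $H_c$ maps $\mathcal K_0$ into itself, and a second application of the theorem yields $\Pi$.

Since $\Pi_{\leq0}\preceq D_{1/y}\xi\Rightarrow0$ as $y\downarrow0$, there are no points at level $0$. By invariance under $H_c$, the probability of a point at level $y>0$ does not depend on $y$. It vanishes for all but countably many $y$, and hence for all.
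\end{proof}

The second lemma copies a finite-valued process into a given system. This use of Rokhlin towers is classical, see, e.g., \citet{burton1987}.

\begin{lem}\label{lem:copy}
Let $A$ be a finite-valued measurable function on an aperiodic system, let $\{Z_j,\,j\in\ZZ\}$ be a finite-valued stationary process, and let $L\in\NN$ and $\varepsilon\in(0,1)$. Then there is a measurable function $B$ on $\Omega$, with values in the state space of $Z$, such that the joint law of $(A\circ T^j)_{|j|\leq L}$ and $(B\circ T^j)_{|j|\leq L}$ is within total variation distance $\varepsilon$ of the product of the laws of $(A\circ T^j)_{|j|\leq L}$ and $(Z_j)_{|j|\leq L}$.
\end{lem}

\begin{proof}
Take a Rokhlin tower with base $F$, height $h>4L/\varepsilon$ and probability at least $1-\varepsilon/2$. Partition $F$ according to the word $(A\circ T^i)_{0\leq i<h}$. Since $\PP$ has no atoms, we can split each cell into pieces indexed by words $z$, in the proportions $\PP((Z_0,\ldots,Z_{h-1})=z)$. Put $B=z_i$ on the image of such a piece under $T^i$, $0\leq i<h$, and let $B$ be constant outside the tower.

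Conditionally on $T^iF$ with $L\leq i<h-L$, the word $(B\circ T^j)_{|j|\leq L}$ has the law of $(Z_j)_{|j|\leq L}$ and is independent of $(A\circ T^j)_{|j|\leq L}$. These sets have total probability at least $1-\varepsilon$. Hence, the two laws in the statement have a common part of mass at least $1-\varepsilon$.
\end{proof}

The third lemma contains the construction. We use independent copies of $\Pi$ in successive ranges of levels. With deterministic boundaries between these ranges, convergence could fail for those $n$ for which $1/n$ is close to a boundary. We therefore choose the boundaries at random. Put $Q_K=[-K,K]\times\cS\times[0,K]$.

\begin{lem}\label{lem:construction}
Let $\xi$ and $\Pi$ be as in Lemma~\ref{lem:lift}. On every aperiodic system, there are measurable maps $\sigma_0:\Omega\to\cS$ and $U_0:\Omega\to(0,\infty]$ such that, with $(\sigma_j,U_j)=(\sigma_0,U_0)\circ T^j$, the point processes
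$$\Pi_n=\sum_{j\in\ZZ}\delta_{(j/n,\sigma_j,nU_j)}\one\{U_j<\infty\}$$
have the following properties.
\begin{itemize}
\item[(a)] $\Pi_n\Rightarrow\Pi$ on $\RR\times\cS\times[0,\infty)$.
\item[(b)] Let $C_n(K,m)$ be the event that $\Pi_n$ has two points in $Q_K$ whose times differ by at most $m/n$. Then $\PP(C_n(K,m))\to0$ for all fixed $K$ and $m$.
\item[(c)] If $\rho<\infty$, then $n\PP(\sigma_0=s,\,nU_0\leq y)\to\rho_sy$ for all $s\in\cS$ and $y>0$.
\end{itemize}
\end{lem}

\begin{proof}
By \eqref{marginals}, for every compact interval $I$,
\begin{equation}\label{void}
\PP\big(\Pi(I\times\cS\times[0,y])>0\big)=q(|I|y).
\end{equation}
By \eqref{q}, we can choose integers $0=\ell_0<\ell_1<\ldots$ such that $y_k=e^{-\ell_k}$ and $\delta_k=y_{k+1}/y_k$ satisfy
\begin{equation}\label{scales}
\delta_k\leq e^{-k-1}\qquad\text{and}\qquad q\big(\sqrt{\delta_k}\big)\leq2^{-k},\qquad k\geq0 .
\end{equation}

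\emph{Step 1: an auxiliary sequence.} For each $i\geq1$, let $\Pi^i$ be a copy of $\Pi$, and let the cut $b_i$ be uniform on the set $\{e^{-\ell}:\ell\in\ZZ,\ \ell_i\leq\ell<\ell_{i+1}\}\subset(y_{i+1},y_i]$. All these objects are independent, and $b_0=1$. Move each point $(t,s,y)$ of $\Pi^i$ with $y\in(y_{i+1},y_{i-1}]$ to $(\lceil t\rceil+J,s,\hat y)$. Here, $J$ is uniform on $\{1,\ldots,i\}$, independently for each point, and $\hat y$ is the smallest number in $\{e^{-\ell/i}:\ell\in\ZZ\}$ that is at least $y$. This changes the time by at most $i+1$ and the level by a factor of at most $e^{1/i}$. Moreover, for every possible cut $b$, we have $\hat y\leq b$ if and only if $y\leq b$.

Let $W^i_j$ be the site and the level of the lowest point moved to time $j$, with ties broken by a fixed order on $\cS$. If there is no such point, let $W^i_j$ be a dummy symbol. Then the layers $\{Z^i_j=(W^i_j,b_i),\,j\in\ZZ\}$, $i\geq1$, are independent finite-valued stationary processes.

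Call layer $i$ active at time $j$ if $W_j^i$ has a level in $(b_i,b_{i-1}]$. If the set of active layers is finite and not empty, let $(\sigma_j^*,U_j^*)=W^i_j$ for the largest active $i$, which is the one with the lowest level. Otherwise, let $U_j^*=\infty$ and let $\sigma_j^*$ be a fixed site. This defines a measurable map $\Gamma$ with $(\sigma_j^*,U_j^*)=\Gamma(Z^1_j,Z^2_j,\ldots)$. Let $\Pi_n^*$ denote the corresponding point processes.

\emph{Step 2: the auxiliary sequence satisfies (a)--(c).} Fix $K\geq1$. Define $k=k(n)$ and the random index $\iota=\iota(n)$ by
$$y_{k+1}<1/n\leq y_k\qquad\text{and}\qquad b_\iota<1/n\leq b_{\iota-1}.$$
Then $k\to\infty$, $k\leq\log n$ and $\iota\in\{k,k+1\}$. For fixed $R>1$ and large $n$, only $b_{k-1}$, $b_k$ and $b_{k+1}$ can lie in $[1/(Rn),R/n]$. By \eqref{scales}, each of them does so with probability at most $(2\log R+1)/k$. Therefore,
\begin{equation}\label{cuts}
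nb_\iota\to0\qquad\text{and}\qquad nb_{\iota-1}\to\infty\qquad\text{in probability.}
\end{equation}
In particular, with probability tending to one, the layers $i<\iota$ contribute no point to $\Pi_n^*$ in $Q_K$.

If a layer $i>\iota$ is active at some time $|j|\leq Kn$, then $\Pi^i$ has a point in $[-Kn-i-1,Kn]\times\cS\times[0,b_{i-1}]$. By \eqref{void}, this has probability $q((2Kn+i+1)b_{i-1})$ given the cuts. Let $n$ be large. For the at most two indices $\iota<i\leq k+2$, this is bounded by $q(3Knb_\iota)$, which tends to zero in probability. For $i\geq k+3$, we have $b_{i-1}\leq\delta_{i-2}y_{i-2}$, $ny_{i-2}<1$ and $(i+1)y_{i-2}\leq1$. So the probability is at most $q((2K+1)\delta_{i-2})\leq2^{2-i}$, and the sum of these bounds tends to zero. Hence, with probability tending to one, no layer $i>\iota$ is active at a time $|j|\leq Kn$.

It remains to consider layer $\iota$. Since $\iota$ is a function of the cuts, the process $\Pi_n'=H_{1/n}\Pi^\iota$ has the law of $\Pi$ and is independent of the cuts. By \eqref{void} and \eqref{cuts}, with probability tending to one, all its points in $Q_{K+1}$ have levels in $(nb_\iota,nb_{\iota-1}]$. The law of their number does not depend on $n$. Any two of them are moved to integer times at distance at most $m$ with conditional probability at most $(2m+1)/k$. Thus, with probability tending to one, this happens for no pair.

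On the intersection of these events, the points of $\Pi_n^*$ in $Q_K$ are exactly those points of $\Pi_n'$ in $Q_{K+1}$ that lie in $Q_K$ after the move. On the present scale, the move changes times by at most $(k+2)/n$ and levels by a factor of at most $e^{1/k}$. Hence, $\int\phi\dd\Pi_n^*-\int\phi\dd\Pi_n'\to0$ in probability for every continuous $\phi$ with support in $Q_K$. This proves (a) and (b).

For (c), note that $n\PP(\sigma_0^*=s,\,nU_0^*\leq y)=\EE\,\Pi_n^*((0,1]\times\{s\}\times[0,y])$. By \eqref{marginals}, $\Pi$ has intensity measure $\rho_s\dd t\dd y$ at site $s$. So (a) and Fatou's lemma show that the lower limit is at least $\rho_sy$. Conversely, given the cuts, consider the points of $\Pi^i$ with site $s$ and level in $(b_i,b_{i-1}]\cap(0,y/n]$. The expected number of them that are moved to time $0$ is $\rho_s$ times the length of this interval. Summing over $i$ gives $\PP(\sigma_0^*=s,\,nU_0^*\leq y)\leq\rho_sy/n$.

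\emph{Step 3: transfer to the given system.} Construct $B^1,B^2,\ldots$ successively by Lemma~\ref{lem:copy}, using
$$A=(B^1,\ldots,B^{i-1}),\qquad Z=Z^i,\qquad L_i=\lceil i/y_{i+2}\rceil,\qquad\varepsilon_i=y_{i+3}$$
for $B^i$. Put $(\sigma_0,U_0)=\Gamma(B^1,B^2,\ldots)$. As $L_i$ is increasing and the layers $Z^i$ are independent, the laws of the arrays
$$(B^i\circ T^j:\ i\geq k-1,\ |j|\leq L_{k-1})\qquad\text{and}\qquad(Z^i_j:\ i\geq k-1,\ |j|\leq L_{k-1})$$
differ in total variation by at most $\sum_{i\geq k-1}\varepsilon_i$. This follows by induction for finitely many rows, and then for all rows by a monotone class argument. The sum is at most $2y_{k+2}\leq2\delta_{k+1}/n=o(1/n)$.

For large $n$, we have $L_{k-1}\geq Kn$ and $K/n<y_{k-1}$. All levels and cuts of the layers $i\leq k-2$ exceed $y_{k-1}$. Thus, whether $\Gamma$ returns a level of at most $K/n$, and its value in that case, depend only on the layers $i\geq k-1$. Consequently, the laws of the restrictions of $\Pi_n$ and $\Pi_n^*$ to $Q_K$ differ by $o(1/n)$ in total variation, and (a)--(c) carry over.
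\end{proof}

We can now prove the theorems.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly, (iii) implies (i).

Assume (i). Since $\vartheta_{\lfloor nv\rfloor/n}\xi_n=_d\xi_n$, the limit is stationary. Fix $c>1$ and put $m=\lceil cn\rceil$. The process $D_{m/n}\xi_m$ consists of the points $(j/n,s)$ with $r^{(s)}(\bm X_j)>u_m$, and it converges weakly to $D_c\xi$. If $u_m\geq u_n$ for infinitely many $n$, then $D_{m/n}\xi_m\leq\xi_n$ for these $n$, and so $D_c\xi\preceq\xi$. Otherwise, the same argument gives $\xi\preceq D_c\xi$. Then $\xi\preceq D_{c^i}\xi\Rightarrow0$ as $i\to\infty$, so that $\xi=0$. In both cases, (ii) holds.

Assume (ii). With the maps of Lemma~\ref{lem:construction} and the vectors of Condition (S), define
\begin{equation}\label{series}
\bm X_j=U_j^{-1/\alpha}\bm e_{\sigma_j},\quad j\in\ZZ,
\end{equation}
where $\infty^{-1/\alpha}=0$. Then $r^{(s)}(\bm X_j)>n^{1/\alpha}$ if and only if $\sigma_j=s$ and $nU_j<1$. As $\Pi$ has no point at level $1$, we obtain $\xi_n=\Pi_n(\,\cdot\times[0,1))\Rightarrow\Pi_{\leq1}=_d\xi$.
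\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rv}]
Consider the time series \eqref{series}. By Lemma~\ref{lem:construction}(c) and monotonicity,
$$x^\alpha\,\PP(\sigma_0=s,\ \|\bm X_0\|>x)\to\rho_s\|\bm e_s\|^\alpha,\quad x\to\infty .$$
Hence, $\bm X_0$ is regularly varying, and we may take $a_n=(n\sum_s\rho_s\|\bm e_s\|^\alpha)^{1/\alpha}$, a constant multiple of $u_n$.

The counts $R_n=\Pi_n((0,1]\times\cS\times[0,K])$ converge in distribution, and their means converge to the mean of the limit. So they are uniformly integrable. For $m\leq n$, stationarity gives
$$p_n(K,m):=n\PP\Big(nU_0\leq K,\ \min_{1\leq|j|\leq m}nU_j\leq K\Big)\leq\EE\big[R_n\one\{C_n(K+2,m)\}\big].$$
By Lemma~\ref{lem:construction}(b), $p_n(K,m)\to0$ for fixed $K$ and $m$. A diagonal argument yields an intermediate sequence with $p_n(K,r_n)\to0$ for all $K$. For each $u>0$, there is $K$ such that $\|\bm X_j\|>a_nu$ implies $nU_j\leq K$. Therefore,
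$$\PP\Big(\max_{1\leq|j|\leq r_n}\|\bm X_j\|>a_nu\ \Big|\ \|\bm X_0\|>a_nu'\Big)\to0\quad\text{for all }u,u'>0 .$$
This gives Condition (AC), as well as joint regular variation with $\bm Y_j=\bm0$ for $j\neq0$.

Finally, if no two points of $\xi$ have the same time, then the same holds for $\Pi$ by \eqref{marginals}. Let $r_n=o(n)$ and $\varepsilon>0$. By the portmanteau theorem, $\limsup_n\PP(C_n(K,r_n))$ is at most the probability that $\Pi$ has two points in $Q_K$ at time distance at most $\varepsilon$. This tends to zero as $\varepsilon\downarrow0$, so $p_n(K,r_n)\to0$ for every intermediate sequence.
\end{proof}

In the next proof, part (a) uses a classical argument on representations of the affine group. Part (b) applies the orthogonal function method of \citet{roth1954} to the planar process of Lemma~\ref{lem:lift}.

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
By Theorem~\ref{thm:main} and Lemma~\ref{lem:lift}, we may assume that $\xi=\Pi_{\leq1}$.

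(a) On the separable space of square-integrable functionals of $\Pi$, the operators $\mathsf U_vF=F\circ\vartheta_v$ form a strongly continuous unitary group. Let $\mathsf P$ be its projection-valued spectral measure, and let $\gamma$ be a finite measure with the same null sets. The unitary operators $\mathsf V_cF=F\circ H_c$ satisfy $\mathsf V_c^{-1}\mathsf U_v\mathsf V_c=\mathsf U_{cv}$. Hence, $\gamma(A)=0$ if and only if $\gamma(cA)=0$. If the Borel set $A\subset\RR\setminus\{0\}$ has Lebesgue measure zero, then $\int_1^2\gamma(cA)\dd c=0$ by Fubini's theorem. It follows that $\mathsf P(A)=0$. If $\xi$ is ergodic, its centered functionals have no spectral mass at $0$, and the Riemann--Lebesgue lemma gives mixing.

(b) On the rectangle $R=(0,L]\times(1/2,1]$, put $\Delta(t,y)=\Pi((0,t]\times\cS\times[0,y])-\rho ty$. By \eqref{marginals}, $\EE\Delta(t,y)^2=V(ty)$, so that
\begin{equation}\label{upper}
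\EE\int_R\Delta^2=\int_{1/2}^1\frac1y\int_0^{Ly}V(t)\dd t\dd y\leq\log2\int_0^LV(t)\dd t .
\end{equation}
Let $m=\lceil\log_2(\rho L)\rceil$. For each $i\in\{0,\ldots,m\}$, divide $R$ into $2^i\times2^{m-i}$ congruent boxes. This gives $(m+1)2^m$ boxes, each of area $A=2^{-m-1}L$, and $\rho A\in(1/4,1/2]$. For a box $B=I\times J$, let $h_B(t,y)=h_I(t)h_J(y)$, where $h_I$ is $-1$ on the left half of $I$, $+1$ on the right half and $0$ elsewhere. These functions are orthogonal with squared norm $A$.

A point $(t',s,y')$ contributes $\one\{t\geq t'\}\one\{y\geq y'\}$ to $\Delta$. If $(t',y')\notin B$, one of the two factors is constant on $B$, so the contribution is orthogonal to $h_B$. If $B$ contains no point, we therefore have
$$\int_R\Delta h_B=-\rho\,\frac{|I|^2}4\,\frac{|J|^2}4=-\frac{\rho A^2}{16}.$$
This happens with probability at least $1-\rho A$. As $x^2(1-x)\geq3/64$ on $[1/4,1/2]$, Bessel's inequality yields
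$$\EE\int_R\Delta^2\geq(m+1)2^m(1-\rho A)\frac{\rho^2A^3}{256}\geq\frac{3(m+1)L}{2^{15}} .$$
Together with \eqref{upper} and $3/(\log2)^2>4$, this proves the bound.

The sine process is an exceedance limit by Theorem~\ref{thm:repulsive}(a), proved below, with $\varphi=\one_{[-1/2,1/2]}$. Its number variance is $V(t)=2\int_0^\infty\min(x,t)\sin^2(\pi x)(\pi x)^{-2}\dd x\sim\pi^{-2}\log t$.
\end{proof}

By Theorem~\ref{thm:main}, it remains to verify or refute Condition (DM) for the individual models. If a process on $\RR$ satisfies (DM) and has product densities $\varrho_m$, then its factorial moment measures dominate those of $D_c\xi$. That is, for all $m\in\NN$ and $c>1$,
\begin{equation}\label{product}
c^{-m}\varrho_m(t_1/c,\ldots,t_m/c)\leq\varrho_m(t_1,\ldots,t_m)\quad\text{almost everywhere.}
\end{equation}
Further, if $\xi$ is a Cox process with intensity $\Lambda(t,s)$, then $D_c\xi$ is a Cox process with intensity $c^{-1}\Lambda(t/c,s)$. Hence, (DM) holds if the latter field can be coupled to lie below $\Lambda$.

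\begin{proof}[Proof of Theorem~\ref{thm:cox}]
(a) If $G$ is constant in time, then $c^{-1}e^G\leq e^G$ gives (DM). Conversely, assume (DM) and $|\log\Lambda-G|\leq K$. Fix a site $s$, and let $C$ be the covariance function of $G(\cdot,s)$. The product density $\EE\prod_{i\leq m}\Lambda(t_i,s)$ lies within a factor $e^{\pm Km}$ of
$$\big(\EE e^{G(0,s)}\big)^m\exp\Big(\sum\nolimits_{i<j}C(t_i-t_j)\Big).$$
Thus, \eqref{product} implies
$$\sum_{i<j}\Big[C\big((t_i-t_j)/c\big)-C(t_i-t_j)\Big]\leq m(\log c+2K)$$
almost everywhere, and everywhere by continuity of $C$. Take $m=2k$, with $k$ arguments equal to $0$ and $k$ equal to $t$. Then $k^2[C(t/c)-C(t)]\leq2k(\log c+2K)$. Letting $k\to\infty$ and then $c\to\infty$, we obtain $C(0)\leq C(t)$. Hence, $G(t,s)=G(0,s)$ almost surely.

(b) The process $D_c\xi$ is a Neyman--Scott process with rate $\nu/c$ and displacement law $\mu_c$, the image of $\mu$ under $x\mapsto cx$. For a continuous, compactly supported function $\phi\geq0$, $\phi\neq0$, put $\psi(t)=\int\phi(t+x)\,\mu(\mathrm dx)$, and define $\psi_c$ in the same way from $\mu_c$. With $\gamma(z)=\EE z^M$, we have
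$$\EE\prod_{t\in\xi}(1+a\phi(t))=\exp\Big(\nu\int\big[\gamma(1+a\psi(t))-1\big]\dd t\Big)\in[1,\infty],\quad a>0,$$
where points are counted with multiplicity. The product is an increasing functional of $\xi$. We claim that
\begin{equation}\label{sup}
\sup\psi_c\leq\sup\psi=:A .
\end{equation}
Otherwise, $\psi_c\geq B>A$ on some interval $I$ of positive length. Condition (DM) and the convexity of $\gamma$ then give
$$c^{-1}|I|\,\big[\gamma(1+aB)-1\big]\leq A^{-1}\big[\gamma(1+aA)-1\big]\int\psi(t)\dd t\quad\text{for all }a>0 .$$
If $\gamma$ has a finite radius of convergence, choose $a$ such that this radius lies strictly between $1+aA$ and $1+aB$. Then only the left-hand side is infinite. If $\gamma$ is entire, then $\gamma(\lambda z)/\gamma(z)\to\infty$ as $z\to\infty$ for each $\lambda>1$, because $M$ is unbounded. So the inequality fails for large $a$. This proves \eqref{sup}. By uniform approximation, \eqref{sup} extends to all non-negative $\phi\in C_0(\RR)$.

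Let $\mathcal C$ be the set of all non-negative measures that are dominated by $\mu*\pi$ for some sub-probability measure $\pi$. Convolution with $\mu$ preserves $C_0(\RR)$, so $\mathcal C$ is a convex and weak-$*$ compact subset of the dual of $C_0(\RR)$. If $\mu_c\notin\mathcal C$, the Hahn--Banach theorem gives $\phi\in C_0(\RR)$ with
$$\int\phi_+\dd\mu_c\geq\int\phi\dd\mu_c>\sup_{\eta\in\mathcal C}\int\phi\dd\eta\geq\sup_t\int\phi_+(t+x)\,\mu(\mathrm dx).$$
In the last step, we took for $\eta$ the restriction of $\mu*\delta_t$ to $\{\phi>0\}$. This contradicts \eqref{sup} for $\phi_+$. Hence, $\mu_c\leq\mu*\pi$ for some $\pi$, and comparing total masses gives equality. So $\mu$ is self-decomposable. Such laws are infinitely divisible, and non-degenerate infinitely divisible laws have unbounded support \citep[Sections~15 and~24]{sato1999}.

(c) Condition (DM) is invariant under a change of the time unit and under time reversal. So let $\beta=1$ and $\nu\geq1$. A geometric law is a Poisson law with exponentially distributed mean. Thus, $\xi$ is a Cox process whose intensity is a constant multiple of
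$$\Lambda(t)=\sum\nolimits_{t_i\leq t}W_ie^{-(t-t_i)},$$
where the $t_i$ form a Poisson process of rate $\nu$ and the $W_i$ are i.i.d.\ standard exponential. The marginal law of $\Lambda$ is Gamma$(\nu)$.

We first identify the time reversal of $\Lambda$. Under the Palm law of the jump times, let $A_i$ and $B_i$ be the values just before and after the $i$th jump. Then $\ldots,A_i,B_i,A_{i+1},\ldots$ is a Markov chain that determines the path. Here, $A_i$ is Gamma$(\nu)$, $B_i=A_i+W_i$, and $A_{i+1}$ is $B_i$ times an independent Beta$(\nu,1)$ variable. By the beta--gamma algebra, $A_i/B_i$ is Beta$(\nu,1)$ and independent of $B_i$, while $B_i-A_{i+1}$ is standard exponential and independent of $A_{i+1}$. So, read backwards, the path grows by a standard exponential amount and is then multiplied by an independent Beta$(\nu,1)$ variable. By Palm inversion, $\tilde\Lambda(t)=\Lambda(-t)$ is a stationary Markov process that grows according to $x'=x$, jumps at rate $x$, and is multiplied by a Beta$(\nu,1)$ variable at each jump.

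The process $c^{-1}\tilde\Lambda(t/c)$ has the same jump rate and jump law, but grows according to $x'=x/c$. Start the two processes from $\tilde\Lambda(0)$ and $\tilde\Lambda(0)/c$, and drive both by one unit rate Poisson process on $(0,\infty)^2$: at a point $(t,v)$, the state $x$ is replaced by $\min\{x,v^{1/\nu}x^{1-1/\nu}\}$. This produces the correct jumps. As $\nu\geq1$, the update is non-decreasing in $x$, so the two paths stay ordered on $[0,\infty)$. Hence, the restrictions of the corresponding Cox processes to this half-line are ordered. Both processes are stationary, so shifting the origin to $-\infty$ gives (DM).
\end{proof}

The sufficiency part of Theorem~\ref{thm:repulsive}(b) uses the idea of embedding one regenerative set into another through the ratio of their Laplace exponents, which is due to \citet{bertoin1997}. We include the short argument needed here.

\begin{proof}[Proof of Theorem~\ref{thm:repulsive}]
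(a) The kernel defines a locally trace-class positive contraction on $L^2(\RR\times\cS)$, namely the Fourier multiplier $\varphi(\omega)$. The process $D_c\xi$ is determinantal with the smaller multiplier $\varphi(c\omega)$. If two such operators are ordered, then their determinantal processes are stochastically ordered in the same way; see \citet{goldman2010} and \citet[Section~3.7]{lyons2014}. This is (DM).

(b) For ordered arguments with consecutive differences $x_1,\ldots,x_m$, the product density of order $m+1$ equals $\rho\prod_ig(x_i)$. Thus, \eqref{product} reads
$$\prod\nolimits_{i\leq m}c^{-1}g(x_i/c)\leq c\prod\nolimits_{i\leq m}g(x_i).$$
Suppose that $c^{-1}g(x/c)>\lambda g(x)$ on a set of positive measure for some $\lambda>1$. Choosing all $x_i$ in this set and $\lambda^m>c$ gives a contradiction. Hence, for each $c>1$, $(x/c)g(x/c)\leq xg(x)$ almost everywhere. Smoothing in the variable $\log x$ shows that $xg(x)$ has a non-decreasing version.

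Now let $\kappa$ be non-decreasing, with Stieltjes measure $\mathrm d\kappa$ on $[0,\infty)$. Denote Laplace transforms by hats, and put $\Phi=1-\hat f$ and $f_c(t)=c^{-1}f(t/c)$. Differentiating $\sum_i\hat f^{\,i}/i=-\log\Phi$ gives $\hat\kappa=\Phi'/\Phi$, that is, $\widehat{\mathrm d\kappa}(z)=z\Phi'(z)/\Phi(z)$. Consequently,
$$\frac{\Phi(cz)}{\Phi(z)}=\exp\Big(\int_1^c\widehat{\mathrm d\kappa}(bz)\,\frac{\mathrm db}b\Big)$$
is the Laplace transform of a non-negative measure. The left-hand side equals $1+\hat v(z)$ with $v=g-f_c-g*f_c$. Therefore, almost everywhere,
\begin{equation}\label{volterra}
v\geq0\qquad\text{and}\qquad v+f_c=f+f*v .
\end{equation}

Start a renewal process with density $f$ from a retained point at $0$. Successively retain each further point with probability $p(t)=f_c(t)/(f_c(t)+v(t))$, where $t$ is its distance from the last retained point and $0/0=1$. Let $w$ be the intensity function of the points after $0$ up to and including the first retained one. Then $w\leq g$ and $w=f+f*((1-p)w)$. Since $\hat f(z)<1$ for $z>0$, this equation has only one solution with finite Laplace transform. By \eqref{volterra}, this solution is $v+f_c$. So the first retained point has density $pw=f_c$, and the retained points form a renewal process with this density. Shifting the starting point to $-\infty$ and applying the renewal theorem to both processes gives $D_c\xi\preceq\xi$.

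For the last assertion, put $f_\bullet(t)=tf(t)$. Since $tf^{*i}(t)=i\,(f_\bullet*f^{*(i-1)})(t)$, we have
\begin{equation}\label{age}
\kappa(t)=f_\bullet(t)+(g*f_\bullet)(t)=\EE[A_th(A_t)],
\end{equation}
where $A_t$ is the time since the last point in the renewal process started from $0$. If $h$ is non-increasing, then $A_t$ is stochastically increasing in $t$ \citep{brown1980}. If, in addition, $th(t)$ is non-decreasing, then so is $\kappa$. For shape $\beta\leq1$ and unit scale, both properties follow from $h(t)=\beta t^{\beta-1}$ in the Weibull case, and from
$$\frac1{h(t)}=\int_0^\infty(1+x/t)^{\beta-1}e^{-x}\dd x=t\int_0^\infty(1+x)^{\beta-1}e^{-tx}\dd x$$
in the gamma case.

(c) We may assume that $\lambda=1$, so that $f(t)=e^{-(t-a)}\one\{t>a\}$. On $(a,2a)$, we have $tg(t)=\kappa(t)=te^{-(t-a)}$, which is non-decreasing only if $2a\leq1$. By (b), this condition is necessary.

Conversely, let $a\leq1/2$. The function $\kappa$ vanishes on $(0,a)$, jumps upwards at $a$ and is continuous on $(a,\infty)$. By \eqref{age}, $\kappa=f_\bullet+f*\kappa$. Differentiation gives
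$$\kappa'(t)=f(t)-\kappa(t)+\kappa(t-a),\quad t>a,\ t\neq2a .$$
Hence, $\chi=\kappa'/f$ equals $1-t\in(0,1)$ on $(a,2a)$ and satisfies
$$\chi(t)=1-\int_0^ae^x\chi(t-x)\dd x,\quad t>2a .$$
The right-hand side is continuous in $t\geq2a$. Since $e^a-1<1$, it lies in $(0,1)$ whenever $\chi\in(0,1)$ almost everywhere on $(t-a,t)$. So $\chi$ has no first exit time from $(0,1)$. Thus, $\kappa$ is non-decreasing, and (b) applies.
\end{proof}

\end{document}
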